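\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\theorembodyfont{\rmfamily}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Rem}[Lem]{Remark}
\newtheorem{Ax}[Lem]{Axiom}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}

\begin{document}

\title{On short proofs of the uniqueness theorems for Tsallis entropy and Tsallis relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tsallis entropy and Tsallis relative entropy were characterized by continuity, symmetry and generalized additivity in {\it S.~Furuichi, IEEE Trans. Inform. Theory, Vol.~51, pp.~3638--3645 (2005)}. We give self-contained proofs of both theorems.
{\it Entropy}: One integration and a maximum principle prove the theorem for every $q\geq0$ at once, including Faddeev's theorem at $q=1$. No differentiation, number theory or case distinction in $q$ is used.
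{\it Relative entropy}: One identity gives the theorem for $q\neq1$, where it reduces to an argument of Leinster. Combined with the maximum principle, it also gives all solutions at $q=1$, for reference distributions with positive entries.
\end{abstract}

\section{Introduction}\label{sec1}
Shannon entropy was characterized by D.~K.~Faddeev \cite{Fad} through continuity, symmetry and a rule for splitting one outcome into two. A.~Hobson \cite{Hob} gave a similar characterization of relative entropy. Following work of H.~Suyari \cite{Suy}, S.~Furuichi extended both results to a parameter $q\geq0$. He obtained a uniqueness theorem for Tsallis entropy \cite[Theorem V.2]{Fur} and one for Tsallis relative entropy \cite[Theorem IV.3]{Fur}.

For $q\neq1$, both theorems have short algebraic proofs, the shortest known to us being those of T.~Leinster \cite{Lei}. The entropy theorem, however, includes $q=1$. There the algebraic proofs break down, and \cite{Fur} itself cites H.~Tveberg \cite{Tve}. This case accounts for most of the work in the complete proofs that we know.

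The main contribution of this paper is a proof of the whole entropy theorem in which $q=1$ plays no special role. We subtract a multiple of Tsallis entropy so that the remainder has mean zero on two-point distributions. The remainder is then a weighted average of its own values, with total weight at most one, and this forces it to vanish.

We also prove the relative entropy theorem. For $q\neq1$ our proof of it is in substance Leinster's, which we have not been able to shorten. What we add there is the case $q=1$, in which the formula of \cite{Fur} degenerates.

Section \ref{sec2} fixes notation, and Section \ref{sec3} describes the earlier proofs. Sections \ref{sec4} and \ref{sec5} treat entropy and relative entropy, respectively. Our proofs do not rely on any of the cited results.

\section{Tsallis entropy and Tsallis relative entropy}\label{sec2}
\subsection{Tsallis entropy}
Fix $q\geq0$, and let $\Delta_n$ be the set of probability distributions on $n$ points. For $x>0$, put $\ln_q x=(x^{1-q}-1)/(1-q)$ if $q\neq1$, and $\ln_1x=\log x$.

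\begin{Def}{\bf (\cite{HC,Tsa})}
Let $\eta_q(x)=-x^q\ln_qx$ on $(0,1]$, extended to $x=0$ by continuity. Tsallis entropy is
\[
T_q(x_1,\dots,x_n)=\sum_{i=1}^n\eta_q(x_i).
\]
\end{Def}
Thus $\eta_q(0)=0$ for $q>0$, while $\eta_0(x)=1-x$ and $T_0=n-1$ on $\Delta_n$. The function $\eta_q$ is positive on $(0,1)$, and substitution shows that
\begin{equation}\label{leib}
\eta_q(st)=s^q\eta_q(t)+t\,\eta_q(s)
\end{equation}
for $0<s\leq1$ and $0\leq t\leq1$.

\subsection{Tsallis relative entropy}
Let $\Omega_n$ be the set of pairs $A=(a_i)$, $B=(b_i)$ in $\Delta_n$ with all $b_i>0$.

\begin{Def}
Tsallis relative entropy on $\Omega_n$ is
\[
K_q(A|B)=-\sum_{i:\,a_i>0}a_i\ln_q\frac{b_i}{a_i}.
\]
\end{Def}
For $q\neq1$ this equals $(1-\sum_{a_i>0}a_i^qb_i^{1-q})/(1-q)$, and $K_1$ is ordinary relative entropy.

\section{Review of the earlier proofs}\label{sec3}
The entropy theorem has three standard approaches.

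{\it The arithmetic method} treats $q=1$ \cite{Fad,Ren}. One shows that the values $u(n)$ at uniform distributions satisfy $u(nm)=u(n)+u(m)$ and $u(n+1)-u(n)\to0$. A theorem of P.~Erd\H{o}s \cite{Erd} on additive arithmetic functions then gives $u(n)=c\log n$. Finally one passes to rational and to real distributions.

{\it The analytic method} was used in \cite{Tve} for $q=1$ and in \cite{Fur} for $q\neq1$. One integrates a functional equation to show that its solution is smooth, differentiates twice, eliminates an integral, solves a second-order differential equation, and determines the constants.

{\it The algebraic method} treats $q\neq1$ and needs no continuity. It appears in various forms in the work of Z.~Dar\'oczy \cite{Dar}, S.~J\"ackle and K.~Keller \cite{JK}, and Leinster \cite{Lei}. Leinster exchanges the factors of a product distribution. This takes a few lines once the rule for products has been derived from the splitting rule by induction. The last step is a division by $2^{1-q}-1$, so a separate proof must be added for $q=1$.

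Our proof keeps Tveberg's first step, the integration. It replaces all the later steps by subtracting the known solution and examining a maximum point. This device is familiar from Herglotz's proof of the expansion of the cotangent \cite{AZ}; we have not seen it applied to the present equation.

\section{Uniqueness theorem for Tsallis entropy by a maximum principle}\label{sec4}
Let $S_q$ be a real function defined on every $\Delta_n$. The nonnegativity assumed in \cite{Fur} will not be needed.

\begin{Ax}{\bf (Generalized Faddeev's axiom \cite{Fur})}
\begin{itemize}
\item[(F1)] {\it Continuity}: $S_q(x,1-x)$ is continuous on $[0,1]$ and positive at some point.
\item[(F2)] {\it Symmetry}: $S_q$ is invariant under permutations of its arguments.
\item[(F3)] {\it Generalized additivity}: If $x_n=y+z$ with $y\geq0$ and $z>0$, then
\begin{multline*}
S_q(x_1,\dots,x_{n-1},y,z)\\
=S_q(x_1,\dots,x_n)+x_n^qS_q\Big(\frac{y}{x_n},\frac{z}{x_n}\Big).
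\end{multline*}
\end{itemize}
\end{Ax}
Clearly $T_q$ satisfies (F1) and (F2). For (F3), add the two instances of Eq.(\ref{leib}) with $s=x_n$ and $t=y/x_n$, $z/x_n$.

\begin{The}{\bf (\cite[Theorem V.2]{Fur})}\label{ent}
Let $q\geq0$. If $S_q$ satisfies (F1), (F2) and (F3), then $S_q=\lambda_qT_q$ for a constant $\lambda_q>0$.
\end{The}

The proof rests on the following lemma.

\begin{Lem}\label{max}
Let $q\geq0$, and let $f:[0,1]\to\mathbb{R}$ be continuous, with $f(x)=f(1-x)$ and $\int_0^1f=0$. If
\begin{equation}\label{fe}
f(x)+(1-x)^qf\Big(\frac{u-x}{1-x}\Big)=f(u)+u^qf\Big(\frac xu\Big)
\end{equation}
for all $0<x<u<1$, then $f=0$.
\end{Lem}

{\it Proof:}
Integrate Eq.(\ref{fe}) over $u\in(x,1)$. The second term contributes $(1-x)^{q+1}\int_0^1f=0$, so
\[
(1-x)f(x)=\int_x^1f(u)\,du+\int_x^1u^qf\Big(\frac xu\Big)du.
\]
Add the same equation with $1-x$ in place of $x$. By symmetry, $\int_x^1f+\int_{1-x}^1f=\int_0^1f=0$, and we obtain
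\begin{equation}\label{mean}
f(x)=\int_x^1u^qf\Big(\frac xu\Big)du+\int_{1-x}^1u^qf\Big(\frac{1-x}u\Big)du.
\end{equation}
Changing the sign of $f$ if necessary, assume $f(0)=f(1)\leq0$. If $f\neq0$, then, having mean zero, it attains a maximum $M>0$ at some $x\in(0,1)$. The two intervals in Eq.(\ref{mean}) have total length one. The integrands are continuous, at most $M$ everywhere, and at most $0$ at the lower endpoints. Hence $M=f(x)<M$, a contradiction.
\hfill\qed
\vspace{2mm}

{\it Proof of Theorem \ref{ent}:}
Put $E=S_q-\lambda_qT_q$ and $f(x)=E(x,1-x)$. Since $T_q(x,1-x)>0$ on $(0,1)$, we can choose $\lambda_q$ so that $\int_0^1f=0$. The function $E$ satisfies (F2) and (F3). Evaluating $E(x,u-x,1-u)$ by merging either its last two or its first two entries gives Eq.(\ref{fe}). By Lemma \ref{max}, $E=0$ on $\Delta_2$.

Now (F3) says that merging the last two entries leaves $E$ unchanged if the last one is positive, which (F2) lets us arrange. Hence $E=0$ on every $\Delta_n$. Finally, $\lambda_q>0$ by (F1), because $T_q\geq0$.
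\hfill\qed

\begin{Rem}
Regard a distribution as a partition of $[0,1]$ into intervals. The condition $\int_0^1f=0$ says that a uniformly random cut adds nothing to $E$ on average. Eq.(\ref{mean}) expresses that this cut may be made either before or after the cut at $x$.
\end{Rem}

\begin{Rem}
For $q>0$ the argument is a contraction. The weights in Eq.(\ref{mean}) have total mass
\[
\frac{2-x^{q+1}-(1-x)^{q+1}}{q+1}\leq\frac{2-2^{-q}}{q+1}<1.
\]
In particular, Faddeev's theorem comes down to the inequality $\max|f|\leq\frac34\max|f|$.
\end{Rem}

\section{Uniqueness theorem for Tsallis relative entropy}\label{sec5}
\subsection{The generalized Hobson's axiom and the case $q\neq1$}
Let $D_q$ be a real function defined on every $\Omega_n$.

\begin{Ax}{\bf (Generalized Hobson's axiom \cite{Fur})}
\begin{itemize}
\item[(R1)] {\it Continuity}: $D_q$ is continuous on each $\Omega_n$.
\item[(R2)] {\it Symmetry}: $D_q(A|B)$ is unchanged when one permutation is applied to both $A$ and $B$.
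\item[(R3)] {\it Generalized additivity}: Write $(A,B)\in\Omega_{nm}$ as two $n\times m$ arrays, read row by row. Let their rows be $A_i,B_i$, with sums $c_i,d_i$. Then
\begin{multline*}
D_q(A|B)=D_q(c_1,\dots,c_n|d_1,\dots,d_n)\\
+\sum_{i:\,c_i>0}c_i^qd_i^{1-q}D_q\Big(\frac{A_i}{c_i}\Big|\frac{B_i}{d_i}\Big).
\end{multline*}
\end{itemize}
\end{Ax}
Rows with $c_i=0$ contribute nothing to the sum, as in the proof in \cite{Fur}. By (R2), we may also apply (R3) to columns.

For $0<t<1$, put $L(t)=D_q(1,0|t,1-t)$. Given $(A,B)\in\Omega_n$ and $t_1,\dots,t_n\in(0,1)$, consider the two $n\times2$ arrays with rows $(a_i,0)$ and $(b_it_i,b_i(1-t_i))$, respectively. Expanding by rows and by columns gives
\begin{multline}\label{key}
D_q(A|B)+\sum_{i:\,a_i>0}a_i^qb_i^{1-q}L(t_i)\\
=L(t)+t^{1-q}D_q(A|B'),
\end{multline}
where $t=\sum_ib_it_i$ and $b_i'=b_it_i/t$. Two special cases of these arrays are known. The choice $t_i=1/2$ is the one in \cite[Theorem 4.1]{Lei}. The choice $B'=A$, for $q=1$, is that of \cite[Lemma 2.5]{Lei}, where it is adapted from J.~C.~Baez and T.~Fritz \cite{BF}.

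\begin{The}{\bf (\cite[Theorem IV.3]{Fur})}\label{rel}
Let $q\geq0$ and $q\neq1$. If $D_q$ satisfies (R2) and (R3), then there is a constant $\kappa_q$ such that, on every $\Omega_n$,
\[
D_q(A|B)=\kappa_q\Big(1-\sum_{i:\,a_i>0}a_i^qb_i^{1-q}\Big).
\]
\end{The}

{\it Proof:}
Take every $t_i=1/2$ in Eq.(\ref{key}). Then $t=1/2$ and $B'=B$, and the formula follows with $\kappa_q=L(1/2)/(1-2^{q-1})$.
\hfill\qed

\begin{Rem}
In the notation of \cite{Fur}, $\kappa_q=1/\phi(q)$; the axiom also permits the zero function. If the axiom is imposed on a larger domain in which $B$ may have zero entries, with rows having $d_i=0$ omitted from the sum in (R3), the same proof applies. The sum in the conclusion then runs over the indices with $a_ib_i>0$.
\end{Rem}

\subsection{The case $q=1$}
At $q=1$ the expression in Theorem \ref{rel} vanishes identically, although the axiom has nonzero solutions. Related functional equations were solved by P.~Kannappan and C.~T.~Ng \cite{KN}. Here the solutions follow from Eq.(\ref{key}) and Lemma \ref{max}. This complement is not needed for Theorems \ref{ent} and \ref{rel}.

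\begin{The}\label{one}
The function $D_1$ satisfies (R1), (R2) and (R3) if and only if, on every $\Omega_n$,
\[
D_1(A|B)=\beta K_1(A|B)+\alpha T_1(A)+h(n),
\]
where $\alpha,\beta$ are real constants and $h(nm)=h(n)+h(m)$ for all $n,m\geq1$.
\end{The}

{\it Proof:}
Each of the three summands satisfies the axiom, the first two because $\log xy=\log x+\log y$. Conversely, suppose that $D_1$ satisfies it.

Let $0<s\leq r<1$. In Eq.(\ref{key}), take $A=(1,0)$, $B=(s,1-s)$ and $t_1=r$. Since $sr<\sqrt{sr}\leq r<sr+1-s$, we can choose $t_2\in(0,1)$ so that $t=\sqrt{sr}$. Then $B'=(t,1-t)$, and
\[
L(s)+L(r)=2L(\sqrt{sr}).
\]
Thus $L$ is a continuous, midpoint-affine function of $\log s$, so $L(s)=\gamma-\beta\log s$ for some constants $\beta,\gamma$. Eq.(\ref{key}) becomes
\[
D_1(A|B)-\beta K_1(A|B)=D_1(A|B')-\beta K_1(A|B').
\]
Every positive $B'$ arises by taking $t_i=\varepsilon b_i'/b_i$ with $\varepsilon>0$ small. Hence $R=D_1-\beta K_1-\alpha T_1$ depends only on $A$, for any $\alpha$. It satisfies the axiom, and $R(1,0)=R(0,1)=\gamma$.

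Choose $\alpha$ so that $f(x)=R(x,1-x)-\gamma$ has mean zero. Expanding $R$ by rows and by columns at
\[
\begin{pmatrix}x&0\\ u-x&1-u\end{pmatrix}
\]
gives Eq.(\ref{fe}) for $q=1$, with $2\gamma$ added to each side. By Lemma \ref{max}, $R=\gamma$ on $\Delta_2$.

Finally, let $A',A''\in\Delta_n$ and $0<p<1$. The two expansions of the array with rows $pA'$ and $(1-p)A''$ give
\[
pR(A')+(1-p)R(A'')=R(pA'+(1-p)A'').
\]
So $R$ is affine on $\Delta_n$. By (R2) it has the same value $h(n)$ at all vertices, and it is therefore constant there. Condition (R3) now reads $h(nm)=h(n)+h(m)$.
\hfill\qed

\begin{Rem}
The term $h(n)$ is possible because all rows in (R3) have the same length. If also $D_1(A|A)=0$ for every positive $A$, then $\alpha=0$ and $h=0$. This leaves a multiple of $K_1$, as in Hobson's theorem \cite{Hob}.
\end{Rem}

\section{Conclusions}\label{sec6}
Under the generalized Faddeev's axiom, the uniqueness theorem for Tsallis entropy was derived for all $q\geq0$ from the mean value identity Eq.(\ref{mean}). This one argument replaces both the proof for $q\neq1$ and the separate proof of Faddeev's theorem. It does use the continuity in (F1), which the algebraic proofs for $q\neq1$ avoid.

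Under the generalized Hobson's axiom, Eq.(\ref{key}) recovers Leinster's proof of the uniqueness theorem for $q\neq1$. Together with Lemma \ref{max}, it also determines all solutions on $\Omega_n$ at $q=1$.

\end{document}
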